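# A Tree-Depth Law for Observer-Based Coordinated Tracking with Constant Heterogeneous Coupling Gains under Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how unequal the coupling gains of a multi-agent system must be to track an unstable leader when links fail separately. The followers share one feedback matrix, and each has one constant positive gain. The topology has a dwell time, and certain links are never down for longer than $w$. First, a graph invariant $d$, the leader depth, is introduced; it extends tree-depth to networks of one-way and two-way links. Second, when $d<\infty$, stabilizable and detectable linear agents with spectral abscissa $\alpha>0$ are shown to achieve tracking with a ratio $O(e^{2(d-1)\alpha w})$ between the largest and smallest gains. The network need never be connected. Then, for single-input agents, or for link weights that vary in an interval, this order is proved necessary for every feedback matrix, and no gains work for large $w$ when $d=\infty$. Finally, the upper bound is extended, with a polynomial factor, to triangular globally Lipschitz agents, and its exponent is shown to be exact for pendulums.

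## I. Introduction

Coordinated tracking of multi-agent systems (MASs) must often rely on links that are available only part of the time. One line of research lets the whole network alternate between connected and interrupted periods, and requires a large enough communication rate [1]. Zhang, Jiang and Wang [2] combined this model with nonlinear observers and a heterogeneous coupling framework, in which each follower has its own gain. They also let the leader links fail separately from the follower links. Their conditions are sufficient ones, and do not show what unequal gains can achieve that equal gains cannot.

A second line of research assumes only joint connectivity. It began with integrators [3] and marginally stable agents [4]. Exponentially unstable agents on undirected graphs were treated by Wang, Zhu and Feng [5] and, with a leader, by Chen, Liu and Huang [6]. Both use a common gain and require the instability to be below a threshold set by the switching graph. Koo, Lee and Shim [7] note that large gains do not in general give an arbitrary decay rate under joint connectivity, and assume instead that the network is recurrently connected. Other designs change the protocol by exchanging time stamps [8] or reachability flags [9].

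This leaves two questions. On which networks can constant heterogeneous gains alone remove the restrictions on communication rate and instability? How unequal must they be?

This article answers both for links that fail separately, subject to a dwell time, when certain persistent links are never down for longer than $w$. The main contributions are as follows.

1. A graph invariant $d$ is introduced. If $d<\infty$, explicit gains achieve tracking for any given $w$, for unstable stabilizable and detectable linear agents and for triangular Lipschitz agents (Theorem 1).
2. For single-input agents, or for link weights varying in an interval, a converse is proved for every common feedback matrix (Theorem 2). For linear agents with spectral abscissa $\alpha>0$, the least gain ratio is $e^{2(d-1)\alpha w}$ up to constant factors. If $d=\infty$, no gains work for large $w$.
3. Heterogeneous gains remove the instability threshold of [6] on every periodic jointly connected network with undirected follower links (Corollary 2). The result of [6] also covers nonperiodic networks without persistent links, which are not treated here.

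Several ingredients have earlier sources. The reduction of high-gain consensus to kernel projections is used in [5], [6]. Widely separated diagonal gains go back to Fisher and Fuller [10], and spanning-tree hierarchies are used to bound consensus rates in [11]. The filter in Lemma 8 is in the spirit of Turán's power-sum method [12]. Vertex rankings and tree-depth are classical [13], [14].

## II. Graph Theory and Problem Formulation

### A. Graph Theory

The leader is node $0$, and the followers form the set $\mathcal V=\{1,\dots,N\}$. The link set $\mathcal E$ consists of *one-way links* $j\to i$ and *two-way links* $\{i,j\}$. The two directions of a two-way link fail together. A link *enters* $i$ if it carries information to $i$. There are no loops, no link enters the leader, and at most one link carries information from $j$ to $i$. A subset of $\mathcal E$ is designated *persistent*.

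Paths follow the direction of information and have distinct nodes. *Strong components* are those of the followers under the full link set $\mathcal E$.

A *topology* is a set $S\subseteq\mathcal E$ of links that are up, together with weights. We have $a_{ij}\in[\underline a,\bar a]$ if a link of $S$ carries information from $j$ to $i$, and $a_{ij}=0$ otherwise. Here $0<\underline a\le\bar a$ are fixed. All results hold whether or not $a_{ij}=a_{ji}$ is imposed on two-way links. Define $H\in\mathbb R^{N\times N}$ by
$$H_{ii}=\sum_{j=0}^Na_{ij},\qquad H_{ij}=-a_{ij}\quad(i\ne j).$$
A *closed class* of $S$ is a nonempty set of followers that is strongly connected in $S$ and receives no information from any other node, including the leader.

**Definition 1.** A map $h:\mathcal V\to\{1,\dots,k\}$ is a *leader ranking* if the following hold.

- **(R1)** On every path inside a strong component, the smallest rank occurs at exactly one node, and no one-way link of the path precedes that node.
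- **(R2)** Every follower is entered by a persistent link that is either one-way, or two-way with its other end of smaller rank.

The *leader depth* $d$ is the least such $k$. If there is no leader ranking, $d=\infty$.

The tree-depth of an undirected graph is the least number of ranks with which the smallest rank on every path is unique [13], [14].

**Proposition 1.**

1. $d=1$ if and only if every follower is entered by a persistent link and there is no directed cycle, a two-way link counting as a cycle.
2. Suppose all links between followers are two-way. Then $d<\infty$ if and only if every follower is reachable from the leader along persistent links, and in that case $d\le N$. If every follower has a persistent leader link, $d$ is the tree-depth of the follower graph.
3. If a simple directed cycle contains two one-way links, then $d=\infty$.

*Proof.* Part 1 is Definition 1 with $h\equiv1$.

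In part 2, following the links of (R2) backwards lowers the rank until a leader link is met. Conversely, distinct ranks assigned in breadth-first order along persistent links satisfy (R1) and (R2). If every follower has a persistent leader link, only (R1) remains.

In part 3, traverse the cycle from the tail of either one-way link. By (R1), each of the two tails is the unique node of smallest rank, which is impossible. ∎

### B. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i+f(x_i),\qquad y_i=Cx_i,\qquad \dot x_0=Ax_0+f(x_0),\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Let $F_t$ be the flow of the leader equation.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the agent model, the network, the weight bounds and the dwell time $\tau$ below. Such constants never depend on $w$, the gains or the schedule. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

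**Assumption 1.** One of the following holds.

- **(L)** $f=0$, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the largest real part $\alpha$ of an eigenvalue of $A$ is positive.
- **(T)** $A$ is the upper shift matrix, $B=(0,\dots,0,1)^T$ and $C=(1,0,\dots,0)$. The map $f$ is continuously differentiable and globally Lipschitz, and its $k$th component depends only on the first $k$ coordinates. A number $\alpha>0$ is fixed such that $\|F_t(x)-F_t(x')\|\lesssim e^{\alpha t}\|x-x'\|$ for $t\ge0$.

In case (T), such an $\alpha$ exists by Gronwall's inequality.

Following [2], but with gains that do not depend on the topology, consider the observer and protocol
$$\dot{\hat x}_i=A\hat x_i+Bu_i+f(\hat x_i)+\bar G(C\hat x_i-y_i),\tag{2}$$
$$u_i=\gamma_iK\sum_{j=0}^Na_{ij}(t)(\hat x_j-\hat x_i),\qquad \hat x_0=x_0,\tag{3}$$
where $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)>0$.

Put $e_i=x_i-x_0$ and $\Psi_i=\hat x_i-x_i$. We fix $\bar G$ so that $\|\Psi_i(t)\|\lesssim e^{-\beta t}\|\Psi_i(0)\|$ for some $\beta>0$ and every input. This is possible by detectability in case (L), and by the high-gain observer theorem of [15] in case (T). The tracking errors satisfy
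$$\dot e=(I\otimes A)e-(\Gamma H(t)\otimes BK)(e+\Psi)+\big(f(x_0+e_i)-f(x_0)\big)_{i\in\mathcal V}.\tag{4}$$

**Definition 2.** Fix $\tau>0$ and let $w\ge\tau$. A *schedule* holds the topology constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\tau$. It is *$w$-admissible* if no persistent link is down throughout an interval longer than $w$.

The gains $(K,\Gamma)$ *tolerate* $w$ if for every $w$-admissible schedule there are $c_1,c_2>0$ such that, for all initial states,
$$\|e(t)\|\le c_1e^{-c_2t}\big(\|e(0)\|+\|\Psi(0)\|\big).\tag{5}$$
The *least gain ratio* $\kappa^*(w)$ is the infimum of $\max_i\gamma_i/\min_i\gamma_i$ over all gains that tolerate $w$.

A persistent link may thus be up for only a fraction $\tau/(\tau+w)$ of the time. The other links may stay down forever.

Three preliminary lemmas are needed.

**Lemma 1.** For every topology, $\Pi=\lim_{t\to\infty}e^{-t\Gamma H}$ exists and is a nonnegative projection. It satisfies $\Pi\Gamma H=\Gamma H\Pi=0$, and $\Gamma H$ is invertible on $\ker\Pi$. If $j$ lies in a closed class $\mathcal C$ from which $i$ is reachable in $S$, then
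$$\Pi_{ij}\asymp\frac{\min_{l\in\mathcal C}\gamma_l}{\gamma_j}.\tag{6}$$
Otherwise $\Pi_{ij}=0$. For $i\in\mathcal C$, row $i$ is a probability vector supported on $\mathcal C$.

*Proof.* The matrix $-\Gamma H$ generates the Markov chain that jumps from $i$ to $j$ at rate $\gamma_ia_{ij}$ and is killed at $0$. By the convergence theorem for finite chains, the limit exists and is the spectral projection at $0$. Its nonzero entries are
$$\Pi_{ij}=\omega_{i\mathcal C}\,\frac{\nu_j/\gamma_j}{\sum_{l\in\mathcal C}\nu_l/\gamma_l},\qquad j\in\mathcal C.$$
Here $\nu>0$ is the normalized left null vector of $H_{\mathcal C\mathcal C}$, and $\omega_{i\mathcal C}$ is the probability of absorption in $\mathcal C$ from $i$. Neither depends on $\Gamma$. For fixed $S$ both are continuous in the weights, and $\omega_{i\mathcal C}>0$ exactly when $i$ is reachable from $\mathcal C$. Compactness gives (6). ∎

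**Lemma 2.** There is a constant $c_0>0$ such that every topology admits $p\in[c_0,1]^N$ with
$$2\xi^T\operatorname{diag}(p)H\xi\ge c_0\|\xi\|^2\tag{7}$$
for all $\xi$ satisfying $\min_{\mathcal C}\xi\le0\le\max_{\mathcal C}\xi$ on every closed class $\mathcal C$.

*Proof.* On a closed class take $p=\nu$. Since $\nu^TH_{\mathcal C\mathcal C}=0$,
$$2\xi_{\mathcal C}^T\operatorname{diag}(\nu)H_{\mathcal C\mathcal C}\xi_{\mathcal C}=\sum_{i,j\in\mathcal C}\nu_ia_{ij}(\xi_i-\xi_j)^2.$$
By strong connectivity and the sign condition, this is at least a positive multiple of $\|\xi_{\mathcal C}\|^2$.

Let $\mathcal D$ be the set of followers in no closed class. Then $H_{\mathcal D\mathcal D}$ is a nonsingular M-matrix, so $\operatorname{diag}(p')H_{\mathcal D\mathcal D}$ has positive definite symmetric part for some $p'>0$ [16]. Take $p=\sigma p'$ on $\mathcal D$. For small $\sigma>0$, Young's inequality absorbs the cross terms. After normalizing $p$, this proves (7) for one topology.

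The same $p$ works, with half the constant, for nearby weights on the same $S$. Compactness gives a uniform $c_0$. ∎

The next lemma uses the parametric Lyapunov equation of [17]. Write $\|x\|_P^2=x^TPx$.

**Lemma 3.** Let $(A,B)$ be controllable and $\lambda\ge\|A\|+1$. There is $P>0$ with
$$PA+A^TP-PBB^TP=-2\lambda P,\tag{8}$$
such that $\chi=(\|P\|\|P^{-1}\|)^{1/2}$ grows at most polynomially in $\lambda$. In case (T), $\chi\lesssim\lambda^{n-1}$ and $\|f(x)-f(x')\|_P\le\rho\|x-x'\|_P$ with $\rho\lesssim1$.

*Proof.* Take $P^{-1}=\int_0^\infty e^{-2\lambda t}e^{-At}BB^Te^{-A^Tt}\,dt$. This is the unique solution $W$ of $(A+\lambda I)W+W(A+\lambda I)^T=BB^T$. Hence (8) holds, and the entries of $P$ and $P^{-1}$ are rational in $\lambda$.

In case (T), rescaling time gives $P=\lambda DP_1D$, where $D=\operatorname{diag}(\lambda^{n-1},\dots,\lambda,1)$ and $P_1>0$ is fixed. Triangularity and $\lambda\ge1$ give $\|D(f(x)-f(x'))\|\lesssim\|D(x-x')\|$. ∎

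## III. Stability Analysis

### A. Design of the Heterogeneous Gains

Suppose $d<\infty$, and assume for now that $(A,B)$ is controllable. Fix a leader ranking $h$ with $d$ ranks. For $0<\varepsilon<1$, set
$$s_i=\varepsilon^{h(i)-1},\qquad \gamma_i=\frac1{c_0s_i^2},\qquad K=B^TP.\tag{9}$$
With these gains, a group that is cut off from the leader follows its member of smallest rank, and that member is barely disturbed by the others.

Fix a strong component $U$. Its *isolated system* consists of the rows $i\in U$ of (4), with $\Psi=0$ and with $e_j=0$ for $j\notin U$. Put
$$\Sigma=\operatorname{diag}(s_i)_{i\in U},\qquad \hat H=\Sigma(\Gamma H)_{UU}\Sigma^{-1},\qquad \hat\Pi=\Sigma\,\Pi_{UU}\Sigma^{-1}.$$
Both $\Gamma H$ and $\Pi$ are block triangular with respect to the strong components. Hence $\hat\Pi^2=\hat\Pi$ and $\hat\Pi\hat H=\hat H\hat\Pi=0$.

**Lemma 4.** In any topology, each closed class $\mathcal C\subseteq U$ has a unique member of smallest rank, called its *anchor*. A follower is not an anchor while its link from (R2) is up. If $X$ is the diagonal $0$–$1$ matrix marking the anchors in $U$, then
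$$\|\hat\Pi-X\|\lesssim\varepsilon.\tag{10}$$

*Proof.* Let $r$ have smallest rank in $\mathcal C$, and let $i\in U\setminus\{r\}$ be reachable from $\mathcal C$ in $S$. A path in $S$ from $r$ to $i$ stays in $U$. Its part before the first one-way link lies in $\mathcal C$, so $r$ has smallest rank on that part. By (R1), $h(i)>h(r)$. In particular, the anchor is unique.

If the (R2) link of $r$ were up, its other end $j$ would lie in $\mathcal C$, so $h(j)>h(r)$. For a two-way link this contradicts (R2). For a one-way link it contradicts (R1) on the path $j\to r$.

For $j\in\mathcal C$ and $i\in U$ reachable from $\mathcal C$, (6) gives $\hat\Pi_{ij}\lesssim s_is_j/s_r^2$. The right side is at most $\varepsilon$ unless $i=j=r$. Finally, $1-\hat\Pi_{rr}=\sum_{j\in\mathcal C\setminus\{r\}}\Pi_{rj}\lesssim\varepsilon^2$. ∎

To avoid losing a constant factor at every switch, we use an adapted metric. Let $\hat\alpha=\alpha+1/w$ in case (L) and $\hat\alpha=\alpha$ in case (T). Define
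$$\delta(x,x')=\sup_{t\ge0}e^{-\hat\alpha t}\|F_t(x)-F_t(x')\|.$$
Then $\delta(F_t(x),F_t(x'))\le e^{\hat\alpha t}\delta(x,x')$. In case (L), $\delta$ comes from a norm $\|\cdot\|_*$. In case (T), $\delta(x,x')\asymp\|x-x'\|$. Put
$$Y_i=s_i\,\delta(x_0+e_i,x_0),\qquad \bar Y=\max_{i\in U}Y_i.$$

**Lemma 5.** Let $0<\vartheta\le1$. One can choose $\lambda$ and $\varepsilon$, with
$$\varepsilon^{-1}\lesssim\vartheta^{-1}\ \text{ in case (L)},\qquad \varepsilon^{-1}\lesssim(1+\ln\vartheta^{-1})^{2n-2}\vartheta^{-1}\ \text{ in case (T)},$$
so that the following holds for every $U$. If the topology is constant on $[0,\Delta)$ and $\tau\le\Delta\le2\tau$, the isolated system satisfies
$$Y_i(\Delta)\le X_{ii}e^{\hat\alpha\Delta}Y_i(0)+\vartheta\bar Y(0),\qquad i\in U.\tag{11}$$

*Proof.* Matrices indexed by $U$ act on stacked vectors through the Kronecker product with $I_n$. For stacked vectors, $\|\cdot\|_P^2$ is the sum over the blocks. Put
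$$\eta_i=s_ie_i,\quad \phi_i=s_i\big(f(x_0+e_i)-f(x_0)\big),\quad v=\hat\Pi\eta,\quad z=\eta-v.$$
Then
$$\dot v=(I\otimes A)v+\hat\Pi\phi,\qquad \dot z=(I\otimes A-\hat H\otimes BK)z+(I-\hat\Pi)\phi.\tag{12}$$

Let $\zeta\in\ker\hat\Pi$, and extend $\xi=\Sigma^{-1}\zeta$ by zero outside $U$. By Lemma 1, a weighted mean of $\xi$ vanishes on every closed class. Lemma 2 and (9) give
$$2\zeta^T\operatorname{diag}(p_U)\hat H\zeta=\frac2{c_0}\xi^T\operatorname{diag}(p)H\xi\ge\|\xi\|^2\ge\zeta^T\operatorname{diag}(p_U)\zeta.$$
Each of the $m$ coordinates of $(B^TPz_i)_{i\in U}$ is such a vector $\zeta$. Therefore, by (8), the function $V=\sum_{i\in U}p_iz_i^TPz_i$ satisfies
$$\dot V\le-2\lambda V+2\sqrt V\,\|(I-\hat\Pi)\phi\|_P.\tag{13}$$

*Case (L).* Here $\phi=0$, so
$$\|v_i(\Delta)\|_*\le e^{\hat\alpha\Delta}\sum_j\hat\Pi_{ij}Y_j(0).$$
We have $e^{\hat\alpha\Delta}\le e^{2\alpha\tau+2}$. By (10), some $\varepsilon\asymp\vartheta$ makes the right side at most $X_{ii}e^{\hat\alpha\Delta}Y_i(0)+\frac\vartheta2\bar Y(0)$.

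By (13), $\|z(\Delta)\|\lesssim\chi e^{-\lambda\tau}\|\eta(0)\|$. By Lemma 3, a large $\lambda$ gives $\|z_i(\Delta)\|_*\le\frac\vartheta2\bar Y(0)$. This proves (11).

*Case (T).* Using (10) twice, we obtain, with $c\lesssim1$,
$$\|(I-\hat\Pi)\phi\|_P\le\rho\|(I-X)\eta\|_P+c\varepsilon\|\eta\|_P\le\rho\|z\|_P+2c\varepsilon\|\eta\|_P.$$
Let $M=\max_{[0,\Delta]}\|\eta\|$ and $\lambda\ge2\rho/\sqrt{c_0}$. Integrating (13) gives
$$\|z(t)\|\lesssim\chi\big(e^{-\lambda t/2}\|\eta(0)\|+\varepsilon M\big).$$
If $i$ is not an anchor, (10) gives $\|v_i\|\lesssim\varepsilon M$. Hence
$$\|\eta_i(t)\|\lesssim\chi\big(e^{-\lambda t/2}\|\eta(0)\|+\varepsilon M\big).\tag{14}$$

If $r$ is an anchor, put $\tilde x=x_0+v_r/s_r$ and $x_r=x_0+e_r$. By (10), $\|\tilde x-x_r\|\lesssim\varepsilon M/s_r$. By (10), (12) and the Lipschitz property,
$$\|\dot{\tilde x}-A\tilde x-f(\tilde x)\|\lesssim\varepsilon M/s_r.$$
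Since $\Delta\le2\tau$, Gronwall's inequality yields
$$s_r\|x_r(t)-F_t(x_r(0))\|\lesssim\varepsilon M.\tag{15}$$

Together, (14) and (15) give $M\lesssim\chi\|\eta(0)\|+\chi\varepsilon M$. Thus $M\lesssim\chi\|\eta(0)\|$ once $\chi\varepsilon$ is below a constant. Substitute this into (14) and (15) at $t=\Delta$, and use the triangle inequality for $\delta$. The result is
$$Y_i(\Delta)-X_{ii}e^{\alpha\Delta}Y_i(0)\lesssim\big(\chi e^{-\lambda\tau/2}+\chi^2\varepsilon\big)\bar Y(0).$$
Take $\lambda$ to be a large constant times $1+\ln\vartheta^{-1}$, and $\varepsilon$ a small constant times $\vartheta/\chi^2$. ∎

**Theorem 1.** Suppose Assumption 1 holds and $d<\infty$. For every $w\ge\tau$, there are gains taking at most $d$ distinct values $\gamma_i$ that tolerate $w$. Moreover,
$$\kappa^*(w)\lesssim\begin{cases}e^{2(d-1)\alpha w}&\text{in case (L)},\\[2pt](1+w)^{4(n-1)(d-1)}\,e^{2(d-1)\alpha w}&\text{in case (T)}.\end{cases}\tag{16}$$

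*Proof.* First let $(A,B)$ be controllable. Apply Lemma 5 with
$$\vartheta=\tfrac12(1-e^{-\alpha\tau})e^{-\alpha w-1}.$$
The gains (9) have ratio at most $\varepsilon^{-2(d-1)}$, which obeys the bound in (16). It remains to prove (5).

*Step 1: isolated systems.* Subdivide a $w$-admissible schedule so that $\tau\le t_{k+1}-t_k\le2\tau$. Let $t_k>w$ and $i\in U$. Let $j<k$ be the last index for which the (R2) link of $i$ is up on $[t_j,t_{j+1})$. Then $t_k-t_{j+1}\le w$, and $X_{ii}=0$ on that interval by Lemma 4. Iterating (11) from $t_j$ gives
$$Y_i(t_k)\le\vartheta\sum_{l=j}^{k-1}e^{\hat\alpha(t_k-t_{l+1})}\bar Y(t_l)\le\frac12\max\{\bar Y(t_l):t_k-w-2\tau\le t_l<t_k\}.$$
So $\bar Y(t_k)$ decays exponentially.

The isolated system is globally Lipschitz, uniformly in time, and this bounds its growth on $[0,w]$ and between the instants $t_k$. The argument can be restarted at any $t_k$. Hence there is $T>0$ such that every isolated solution satisfies $\|e_U(t)\|\le\frac12\|e_U(t_k)\|$ whenever $t\ge t_k+T$.

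*Step 2: the full system.* Order the strong components so that links between them point forward. The equation for $e_U$ is the isolated system plus an input $g_U$. This input is bounded by a multiple of $\|\Psi\|$ and the errors of earlier components.

Let $t_{k'}$ be the first instant with $t_{k'}\ge t_k+T$. Comparison with the isolated solution by Gronwall's inequality gives
$$\|e_U(t_{k'})\|\le\tfrac12\|e_U(t_k)\|+c\sup_{[t_k,t_{k'}]}\|g_U\|,$$
where $c$ is independent of $k$ and of the initial states. Induction over the components proves (5).

*Step 3: stabilizable pairs.* Write $A=\operatorname{diag}(A_1,A_2)$, where $A_2$ is Hurwitz and $A_1$ has no eigenvalue with negative real part. The pair $(A_1,B_1)$ is controllable. Design $K_1$ and $\Gamma$ for it, and take $K=(K_1,0)$. Then the first block of each error, and hence each $u_i$, decays exponentially. The second block is a Hurwitz system driven by $u_i$, so it decays as well. ∎

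### B. Necessity of the Gain Ratio

**Assumption 2.** Either $m=1$ or $\underline a<\bar a$. The leader equation has an equilibrium $x_*$ at which $A_*=A+f'(x_*)$ has an eigenvalue $\lambda_*$ with real part $\alpha_*>0$.

In case (L), take $x_*=0$ and $\alpha_*=\alpha$.

Throughout this subsection, Assumptions 1 and 2 hold, and $(K,\Gamma)$ are **arbitrary** gains that tolerate $w$. Set $x_0\equiv x_*$ and $\Psi(0)=0$, and differentiate the solution of (4) with respect to $e(0)$ at $0$. By (5), the system
$$\dot e=(I\otimes A_*-\Gamma H(t)\otimes BK)e\tag{17}$$
is exponentially stable for every $w$-admissible schedule.

Let $H_S$ and $\Pi_S$ be the matrices $H$ and $\Pi$ for the link set $S$ with unit weights. Holding all links up with a common weight is admissible. Therefore
$$A_*-\theta\mu_*BK\ \text{ is Hurwitz for all }\theta\in[\underline a,\bar a],\ \mu_*\in\operatorname{spec}(\Gamma H_{\mathcal E}).\tag{18}$$
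In particular $\mu_*\ne0$, so $\mathcal E$ has no closed class.

System (17) has no positivity property, and a general $K$ might produce cancellations. The next three lemmas reduce the problem to the nonnegative matrices $\Pi_S$, with constants independent of the gains.

**Lemma 6.** For each nonzero eigenvalue $\mu$ of $\Gamma H_S$, some eigenvalue $\mu_*$ of $\Gamma H_{\mathcal E}$ satisfies $|\mu|\asymp|\mu_*|$.

*Proof.* Expand
$$q(z)=\det(zI+\Gamma H_S)=\sum_{J\subseteq\mathcal V}z^{N-|J|}\det\big((H_S)_{JJ}\big)\prod_{j\in J}\gamma_j.$$
The minor indexed by $J$ vanishes if $J$ contains a closed class. Otherwise it is the determinant of an integer nonsingular M-matrix, so it lies between $1$ and a constant.

Replace one smallest gain in each closed class by $0$, and order the resulting $N$ numbers as $\gamma_1'\ge\dots\ge\gamma_N'$. Taking the largest term of the expansion gives $q(r)\asymp\prod_k\max(r,\gamma_k')$ for $r>0$.

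Order the eigenvalues of $\Gamma H_S$ so that $|\mu_1|\ge\dots\ge|\mu_N|$. The coefficients of $q$ are nonnegative, so $q(r)=\max_{|z|=r}|q(z)|$. Jensen's formula and the factorization of $q$ give
$$\prod_k\max(r,|\mu_k|)\le q(r)\le2^N\prod_k\max(r,|\mu_k|).$$
Multiply both estimates of $q(r)$ by $r^{k-N}$ and take the infimum over $r>0$. This yields $|\mu_1\cdots\mu_k|\asymp\gamma_1'\cdots\gamma_k'$ for every $k$.

Thus each nonzero $|\mu_k|$ is comparable to one of the gains. For $S=\mathcal E$ no gain is replaced, so every gain is comparable to the modulus of an eigenvalue of $\Gamma H_{\mathcal E}$. ∎

**Lemma 7.** There is $g\gtrsim1$ with the following property. For every $S$ there is $\theta_S\in[\underline a,\bar a]$ such that, for each nonzero eigenvalue $\mu$ of $\Gamma H_S$, the spectrum of $A_*-\theta_S\mu BK$ is at distance at least $g$ from $\lambda_*$.

*Proof.* Write
$$\det\big((\lambda_*+z)I-A_*+\mu BK\big)=\sum_{k=0}^nb_k(\mu)z^k,$$
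where each $b_k$ is a polynomial of degree at most $n$. It suffices to find $\theta_S$ such that, for all $k$ and all the nonzero eigenvalues $\mu$,
$$b_0(\theta_S\mu)\ne0,\qquad |b_k(\theta_S\mu)|\lesssim|b_0(\theta_S\mu)|.\tag{19}$$
Indeed, (19) bounds the roots $z$ away from zero.

By (18), the roots at the argument $\theta\mu_*$ have modulus at least $\alpha_*$. Hence
$$|b_0(\theta\mu_*)|\ge\alpha_*^n,\qquad |b_k(\theta\mu_*)|\lesssim|b_0(\theta\mu_*)|\qquad(\underline a\le\theta\le\bar a).\tag{20}$$
By Lemma 6, write $\mu=\zeta\mu_*$ with $|\zeta|\asymp1$.

*The case $m=1$.* Each $b_k$ is affine, so $b_k(\theta\mu)=\zeta b_k(\theta\mu_*)+(1-\zeta)b_k(0)$. We have $b_0(0)=0$ and $|b_k(0)|\lesssim1$. Thus (20) gives (19) for any choice of $\theta_S$.

*The case $\underline a<\bar a$.* On polynomials of degree at most $n$, the maximum modulus on $[\underline a,\bar a]$ is a norm equivalent to the largest modulus of a coefficient. It therefore changes by a bounded factor when the argument is multiplied by $\zeta$. By (20),
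$$\max_\theta|b_k(\theta\mu)|\lesssim\max_\theta|b_0(\theta\mu)|\ne0.$$
Fix $nN+1$ equally spaced points in $[\underline a,\bar a]$. By Lagrange interpolation, there is $c\gtrsim1$ such that $|b_0(\theta\mu)|$ is less than $c$ times its maximum at no more than $n$ of these points. There are at most $N$ eigenvalues $\mu$, so some point satisfies (19) for all of them. ∎

**Lemma 8.** Let $S_1,\dots,S_k\subseteq\mathcal E$ and $T_1,\dots,T_k\ge\tau$, with $k\le6$. Suppose that, for all $\sigma_1,\dots,\sigma_k\in[0,\tau]$, the periodic schedule that holds each $S_j$ in turn for time $T_j+\sigma_j$ is $w$-admissible. Then
$$\operatorname{tr}(\Pi_{S_k}\cdots\Pi_{S_1})\lesssim e^{-\alpha_*(T_1+\dots+T_k)}.\tag{21}$$

*Proof.* Give the links of $S$ the common weight $\theta_S$, and put $\mathcal A_S=I\otimes A_*-\theta_S\Gamma H_S\otimes BK$. By the stability of (17), each period map has spectral radius below $1$. Hence
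$$\Big|\operatorname{tr}\big(e^{(T_k+\sigma_k)\mathcal A_{S_k}}\cdots e^{(T_1+\sigma_1)\mathcal A_{S_1}}\big)\Big|\le nN.\tag{22}$$

On $\operatorname{ran}\Pi_S\otimes\mathbb C^n$, the matrix $\mathcal A_S$ acts as $I\otimes A_*$. On the invariant complement $\ker\Pi_S\otimes\mathbb C^n$, its spectrum is at distance at least $g$ from $\lambda_*$, by Lemma 7. Decrease $g$ so that the same holds for the eigenvalues of $A_*$ other than $\lambda_*$.

Put $r=\min\{1,g\tau/(nN)\}$ and define
$$\psi_S(s)=\prod_z\frac{e^{\ell_z(s-\lambda_*)}-e^{\ell_z(z-\lambda_*)}}{1-e^{\ell_z(z-\lambda_*)}},\qquad \ell_z=\frac r{|z-\lambda_*|}.$$
The product runs over the eigenvalues $z\ne\lambda_*$ of $\mathcal A_S$, with algebraic multiplicity. Since $|\ell_z(z-\lambda_*)|=r\le1$, every denominator has modulus at least $r/4$. Also $\ell_z\le\tau/(nN)$. Expanding the product gives
$$\psi_S(s)=\sum_l\beta_le^{\sigma_l's},\qquad \sigma_l'\in[0,\tau],\qquad \sum_l|\beta_l|\lesssim1.\tag{23}$$

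By the Cayley–Hamilton theorem, $\psi_S(\mathcal A_S)$ vanishes on $\ker\Pi_S\otimes\mathbb C^n$. Therefore
$$e^{t\mathcal A_S}\psi_S(\mathcal A_S)=\Pi_S\otimes e^{tA_*}\psi_S(A_*).$$
Moreover, $\psi_S$ equals $1$ at $\lambda_*$ and $0$ at the other eigenvalues of $A_*$. If $m_*\ge1$ is the algebraic multiplicity of $\lambda_*$ in $A_*$, it follows that
$$\operatorname{tr}\prod_{j=k}^{1}e^{T_j\mathcal A_{S_j}}\psi_{S_j}(\mathcal A_{S_j})=m_*e^{\lambda_*(T_1+\dots+T_k)}\operatorname{tr}(\Pi_{S_k}\cdots\Pi_{S_1}).$$
By (23), the left side is a linear combination of the traces in (22), with coefficients of bounded total modulus. This proves (21). ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold. There is a constant $w_0$ such that the following holds for all $w\ge w_0$. If $d=\infty$, no gains tolerate $w$. If $d<\infty$, then
$$\kappa^*(w)\gtrsim e^{2(d-1)\alpha_*w}.\tag{24}$$

*Proof.* We construct a leader ranking from any gains that tolerate $w$. The threshold $w_0\ge10\tau$ will be increased finitely many times, independently of the gains.

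Let $R_i$ be the set of links that do not enter $i$. Then $\{i\}$ is a closed class of $R_i$, so $(\Pi_{R_i})_{ii}=1$. Put $\Omega_{ij}=\max_S(\Pi_S)_{ij}$.

*Step 1: passing an error between two followers.* We claim that
$$\Omega_{ij}\Omega_{ji}\lesssim e^{-2\alpha_*w}\qquad(i\ne j).\tag{25}$$
Assume $\gamma_i\le\gamma_j$. Let $Z$ consist of the two-way link $\{i,j\}$ if it exists, and let $Z$ be empty otherwise. By (6), $(\Pi_Z)_{ii}\gtrsim1$. Let $S'$ attain $\Omega_{ji}$ and let $S''$ attain $\Omega_{ij}$. Consider the periodic sequence
$$Z,\ R_i,\ Z,\ S',\ R_j,\ S'',$$
with duration $w-9\tau$ for $R_i$ and $R_j$, and duration $\tau$ for the other four phases.

Every link belongs to $R_i$, $R_j$ or $Z$. So an interruption of any link covers at most one long phase and four short ones. It lasts at most $w$, even if every phase is lengthened by $\tau$. Hence Lemma 8 applies. By nonnegativity, the trace in (21) is at least
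$$(\Pi_{S''})_{ij}(\Pi_{R_j})_{jj}(\Pi_{S'})_{ji}(\Pi_Z)_{ii}(\Pi_{R_i})_{ii}(\Pi_Z)_{ii}\gtrsim\Omega_{ij}\Omega_{ji}.$$
This proves (25).

*Step 2: strongly connected sets.* Let $Q\subseteq\mathcal V$ be strongly connected by its internal links. Let $l$ have smallest gain in $Q$, and let $i\in Q\setminus\{l\}$. Taking $S$ to be the internal links of $Q$ in (6) gives $\Omega_{il}\gtrsim1$ and $\Omega_{li}\gtrsim\gamma_l/\gamma_i$. By (25),
$$\gamma_i\ge\Lambda\gamma_l,\qquad \Lambda=c\,e^{2\alpha_*w},\quad c\asymp1.\tag{26}$$
Increase $w_0$ so that $\Lambda>1$.

Suppose a path from $i$ to $l$ starts with a one-way link, and take $S$ to be the links of this path. Then $\{i\}$ is a closed class, so $\Omega_{li}\gtrsim1$. This contradicts (25) for large $w$. Thus
$$\text{no path from a member of }Q\setminus\{l\}\text{ to }l\text{ starts with a one-way link.}\tag{27}$$

*Step 3: condition (R1).* Define
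$$h(i)=1+\left\lfloor\frac{\ln(\gamma_i/\min_j\gamma_j)}{\ln\Lambda}\right\rfloor.$$
Then $\gamma_i\ge\Lambda\gamma_l$ implies $h(i)>h(l)$.

Take a path inside a strong component. Each of its one-way links $j\to i$ lies on a simple directed cycle; choose one such cycle for each. By (27), applied to the nodes of that cycle, $j$ has smallest gain on it.

Let $Q$ be the union of the path and the chosen cycles. Every link of the path can be reversed by a walk in $Q$, so $Q$ is strongly connected. Its smallest gain is attained at a node $l$ of the path. By (26), $l$ is the unique node of smallest rank on the path. By (27), no one-way link precedes it.

*Step 4: condition (R2).* Suppose no persistent one-way link enters $i$. Let $Z$ now be the set of persistent two-way links at $i$.

If none of them leads to a smaller gain, then $(\Pi_Z)_{ii}\gtrsim1$ by (6). Every persistent link lies in $Z$ or in $R_i$. Hence Lemma 8 applies to the sequence $Z,R_i$ with durations $\tau$ and $w-\tau$. It gives $1\lesssim e^{-\alpha_*w}$, which is false for large $w$.

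So some persistent link $\{i,l\}$ has $\gamma_l<\gamma_i$. By (26) with $Q=\{i,l\}$, we have $h(l)<h(i)$.

Thus $h$ is a leader ranking. Therefore $d\le\max h<\infty$, and $\max_i\gamma_i/\min_i\gamma_i\ge\Lambda^{d-1}$. ∎

### C. Consequences

**Corollary 1.** Consider case (L), with $m=1$ or $\underline a<\bar a$. If $d<\infty$, then
$$\kappa^*(w)\asymp e^{2(d-1)\alpha w}\qquad(w\ge\tau).$$
Gains that tolerate $w$ exist for every $w$ if and only if $d<\infty$. Equal gains that tolerate $w$ exist for every $w$ if and only if $d=1$.

*Proof.* Combine Theorems 1 and 2, and use $\kappa^*\ge1$ for $w\le w_0$. ∎

**Corollary 2.** Suppose Assumption 1 holds. Consider a periodic schedule with a dwell time, in which links between followers are two-way and every follower is reachable from the leader in the union graph. Then some constant gains $(K,\Gamma)$ achieve (5), however large the period and $\alpha$ are.

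*Proof.* Declare every link of the union graph persistent, and take $w\ge\tau$ at least as large as the period. Apply Proposition 1 and Theorem 1. ∎

*Remark 1.* Computing tree-depth is NP-hard [13]. By Proposition 1, so is computing the exponent in Corollary 1. Under the reachability condition of part 2 of that proposition, breadth-first search still gives a feasible ranking, to which the proof of Theorem 1 applies with $N$ in place of $d$.

*Remark 2.* Theorem 2 concerns protocol (3), in which a follower applies one constant gain to the sum of all its relative signals. It does not cover topology-dependent gains or agent-dependent feedback matrices. Nor does it cover followers that can separate and discard incoming signals. Such followers could keep only a directed spanning tree of persistent links, which has $d=1$.

## IV. Examples

The table lists $d$ for $N\ge3$ followers, with all links persistent. A follower is *pinned* if it has a leader link.

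| Follower network | Pinned followers | $d$ |
|---|---|---|
| One-way chain | the first | $1$ |
| Two-way star | the hub | $2$ |
| Two-way path | all | $\lceil\log_2(N+1)\rceil$ |
| Two-way path | one end | $N$ |
| Complete two-way graph | at least one | $N$ |
| One-way ring | any | $\infty$ |

The third row is the tree-depth of a path [14]. In the fourth, (R2) forces the ranks to increase along the path. In the fifth, (R1) forces them to be distinct. So adding links can be costly: completing a star multiplies the exponent in Corollary 1 by $N-1$.

*Example 1.* Take two scalar followers $\dot x_i=\alpha x_i+u_i$ with exact state estimates, $K=1$, unit weights, and links $0\to1$ and $\{1,2\}$. Here $d=2$. For $w\ge3\tau$, repeat four phases:

1. only the leader link, for time $w-2\tau$;
2. only the follower link, for time $\tau$;
3. no link, for time $w-2\tau$;
4. only the follower link, for time $\tau$.

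The period map is nonnegative, and its $(2,2)$ entry is at least $e^{2\alpha(w-\tau)}\gamma_1/(\gamma_1+\gamma_2)$. Tracking therefore requires
$$1+\gamma_2/\gamma_1>e^{2\alpha(w-\tau)}.$$
On this jointly connected schedule, every common gain fails once $2\alpha(w-\tau)\ge\ln2$. By Theorem 1, suitable gains with a ratio of order $e^{2\alpha w}$ succeed.

*Example 2.* The pendulum $\ddot q=-\omega^2\sin q+u$, with output $q$, is of type (T). For the difference $(\xi_1,\xi_2)$ of two free solutions, $E=\omega^2\xi_1^2+\xi_2^2$ satisfies
$$\dot E\le4\omega^2|\xi_1\xi_2|\le2\omega E.$$
So one may take $\alpha=\omega$. The upright equilibrium gives $\alpha_*=\omega$. For every network with $d<\infty$, Theorems 1 and 2 yield
$$\ln\kappa^*(w)=2(d-1)\omega w+O(\ln w)\qquad(w\to\infty).$$
The fourth-order agent simulated in [2] is also of type (T), in the coordinates $(x_{i3},x_{i4},1.95x_{i1},1.95x_{i2})$ and after rescaling the input. Theorem 1 therefore applies to it on every network with $d<\infty$.

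## V. Conclusions

For protocol (3), with a dwell time and bounded interruptions of persistent links, the power of constant heterogeneous gains is governed by the leader depth $d$. When $d$ is finite, the linear and triangular Lipschitz agents of Assumption 1 can track the leader under interruptions of any prescribed length. For linear agents with one input or with uncertain link weights, the least gain ratio is $e^{2(d-1)\alpha w}$ up to constant factors, and long interruptions cannot be tolerated when $d=\infty$. For triangular agents, the upper and lower exponents agree when an equilibrium attains the growth rate $\alpha$. The exact exponent for other nonlinear agents, and for topology-dependent gains, is not determined here.
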